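\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\sD}{\mathscr D}
\newcommand{\fA}{\mathfrak A}

\begin{document}
\title{When Can the Common Signal Be Learned?\\ A Characterization of Domain Generalization\\ under Arbitrary Structural Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A predictor is trained on data from $k$ random domains and must have error at most $\tau$ on all but a $\gamma$ fraction of unseen domains. We determine when this is possible, and how many domains it takes, under an \emph{arbitrary} assumption about which domains can occur together. A common predictor, an invariant representation and a shared causal mechanism are special cases. One scale-sensitive quantity, the \emph{ambiguity dimension} $d$, gives the exact threshold of attainable error. At any fixed slack in the error, the number of domains lies between $d/\gamma$ and $d\log(1/\gamma)/\gamma$ in order. Both ends occur: in contrast to PAC learning, there are problems on which every learner pays the logarithm.

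The previous characterization, by the domain shattering dimension, covers only the common-predictor assumption and is not tight for individual problems. For that dimension we obtain the optimal rate, removing a squared logarithm. Finally, we determine what adversarial censoring provides. A representation supports generalization from a number of domains independent of the downstream classifier class if and only if the accuracy of the best $k$-way domain discriminator tends to zero.
\end{abstract}

\section{Introduction}

A diagnostic rule fitted at a few research hospitals is eventually used at hospitals that contributed no data. Their patients, instruments and protocols differ from those seen in training. Good performance on average over the new sites is not enough, since a small average error is compatible with complete failure at many of them.

Deng et al.~\cite{rvr} raised two questions about this situation. If some predictor does reasonably well on every population, can such a predictor be learned from a sample of populations? And when does a larger number of training populations help? They studied one method, which censors the identity of the domain with an adversarially trained representation. Their guarantee for unseen domains requires every domain to be close to one of probability at least $p$, and it multiplies the training error by $2/p$. They left open the conditions under which censoring succeeds.

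Later work proceeds one assumption at a time. The most general answer is due to Dwork, Hu and Shao~\cite{dhs}. They assume that a known class contains a predictor that is good on every domain, and they bound the number of domains by a \emph{domain shattering dimension}. As they point out, this dimension can be large for problems that need no training domains at all, and their lower bound requires enlarging the family of domains. The dimension also ignores what can be learned from the way domains differ from one another, which is the information that invariance methods use. We give an answer that holds for each assumption individually.

\paragraph{Approach.}
We treat an assumption as a list of the families of domains that it permits. We then ask how large a random permitted tuple of domains can be while the labels of each member remain hard to predict from the other members. The largest such size is the ambiguity dimension. It concerns only the average error on one held-out member of a finite tuple. We show that it also governs accuracy on nearly every domain, for every distribution over domains and at every level of confidence.

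\paragraph{Contributions.}
Section~\ref{sec:learning} proves the characterization (Theorem~\ref{thm:main}). The upper bound comes from an efficient reduction that turns any learner with small average error into one that is accurate on nearly every unseen domain (Theorem~\ref{thm:reduction}). The resulting bound is optimal simultaneously in the dimension, the fraction of failures and the slack, against all learners (Theorem~\ref{thm:log}).

Section~\ref{sec:unseen} closes the logarithmic gap in~\cite{dhs}. With domain shattering dimension $g$, any fixed slack and randomized predictions, $O((g+\log(1/\delta))/\gamma)$ domains suffice at confidence $1-\delta$.

Section~\ref{sec:invariant} shows that the adversarial loss of~\cite{rvr} controls, from above and below, the number of domains needed to train a classifier on a representation. If the encoder must be chosen from a finite class $\Phi$, and some accurate encoder has adversarial loss at most $L$, the worst-case number of domains has order $(L+\log|\Phi|)/\gamma$. The theorems are proved in Supplementary Section~A.

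\paragraph{Related Work.}
Random domains were studied in~\cite{blanchard,muandet,garg}, with average error as the criterion. The number of domains needed to recover invariant features has been analyzed in linear and Gaussian models~\cite{irm,risks,ifm}. Our criterion is that of~\cite{dhs}. Dwork, Ghasemi and Hu~\cite{dgh} reduce the total number of examples in that model and treat adversarially chosen domains. Their number of random domains is still governed by the shattering dimension.

Several of our tools come from elsewhere. Characterizations through leave-one-out prediction go back to~\cite{hlw}. The closest in spirit are those for robust learning~\cite{mhs} and transductive learning~\cite{asilis}, the latter of which also uses compactness. Our reduction is a form of boosting by filtering~\cite{freund} with smooth reweighting~\cite{bhk}. Zhai et al.~\cite{zhai} used boosting and randomized classifiers to control tail losses. The proof of Theorem~\ref{thm:shatter} combines the binomial bagging argument of Hanneke and Shaeiri~\cite{hs} (see also Montasser~\cite{montasser}), the disambiguation argument of Alon et al.~\cite{ahhm}, and the martingale argument of Aden-Ali et al.~\cite{acsz}. To our knowledge, the characterization, the construction behind Theorem~\ref{thm:log}, and the two-sided connection with the adversarial loss are new.

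\section{Formal setup}

A \emph{domain} is a distribution $D$ on $\cX\times\{\pm1\}$. All covariate distributions have densities with respect to a fixed $\sigma$-finite measure $\nu$, such as Lebesgue or counting measure. We adopt the usual measurability conventions for learners and VC classes. A \emph{predictor} is a function $h:\cX\to[-1,1]$, which predicts $+1$ with probability $(1+h(x))/2$. Write $p_D$ for the density of $D$ and put $v_D(x)=p_D(x,+1)-p_D(x,-1)$. The error of $h$ is
\[
\err_D(h)=\E_{(x,y)\sim D}\,\frac{1-yh(x)}2=\frac12-\frac12\int h\,v_D\,d\nu .
\]
We call $h$ \emph{$\tau$-universal} for a family $\sD$ of domains if $\err_D(h)\le\tau$ for all $D\in\sD$. The letters $c,C$ denote positive absolute constants, and $C_\alpha$ denotes a quantity bounded by a polynomial in $1/\alpha$.

\begin{definition}[Structural assumption]
An \emph{assumption} is any collection $\fA$ of families of domains. A tuple of domains is \emph{admissible} if all its entries lie in one family of $\fA$. A distribution $\mu$ over domains is \emph{admissible} if it is concentrated on one family of $\fA$.
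\end{definition}

The learner knows $\fA$ but not the family. In the model of~\cite{dhs}, $\fA$ consists of the subfamilies of a given set of domains that have a $\tau_0$-universal predictor in a class $\cH$. In an invariance model, it consists of the families on which some encoder $\phi\in\Phi$ gives $(\phi(x),y)$ a common law.

\paragraph{Objective.}
Domains $D_1,\dots,D_k$ are drawn independently from $\mu$, and the learner receives $m$ independent examples from each. The \emph{domain complexity} $k^*(\tau,\gamma,\delta)$ is the least $k$ for which there are a finite $m$ and a learner whose output $h$ satisfies
\[
\bP\big(\,\mu\{D:\err_D(h)>\tau\}\le\gamma\,\big)\ge1-\delta
\qquad\text{for every admissible }\mu .
\]
It is infinite if there is no such $k$.

\begin{definition}[Ambiguity dimension]\label{def:dim}
An integer $n\ge1$ is \emph{$\tau$-ambiguous} if, for every $m$, there is a random admissible tuple $(D_1,\dots,D_n)$ with an exchangeable, finitely supported law and the following property. Every learner given $m$ examples from each of $D_1,\dots,D_{n-1}$ has expected error at least $\tau$ on $D_n$. The \emph{ambiguity dimension} $d(\tau)$ is the supremum of the $\tau$-ambiguous integers, or $0$ if there are none.
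\end{definition}

\begin{remark}
The function $d$ is nonincreasing. A sufficient condition for $\tau$-ambiguity is that one such random tuple satisfies
\begin{equation}\label{eq:geometric}
\E\,\big\|\,\E[v_{D_n}\mid D_1,\dots,D_{n-1}]\,\big\|_{L^1(\nu)}\le1-2\tau .
\end{equation}
Indeed, the left side is the best correlation available to a learner that knows the other domains exactly. When there are only finitely many possible domains, as in~\cite{rvr}, the condition is also necessary, because large samples identify the domains and the laws of the tuple form a compact set. Points with independent uniform labels, presented in random order, make the left side zero. In this way ambiguity extends shattering.
\end{remark}

\paragraph{Algorithm.}
The algorithm takes a base learner $\cB$ that uses $n$ domains with $m$ examples each, a level $\tau$, and parameters $\alpha,\gamma,\delta\in(0,1/2]$. Set
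\[
M=\lceil2/\gamma\rceil,\qquad s=\lceil32\alpha^{-2}\log(M+1)\rceil,\qquad T=\lceil32\alpha^{-2}\log((M+1)/\delta)\rceil .
\]
A \emph{record} $U$ is a domain drawn from $\mu$ together with $s$ examples from it. Let $e_U(h)$ be the empirical error on these examples. The algorithm maintains a score function on records, starting from $S_0\equiv0$. Round $t=1,\dots,T$ has three steps.
\begin{enumerate}
\item Draw $8n$ fresh groups of $M$ records. From each group $(U_1,\dots,U_M)$, select $U_j$ with probability
\[
w_j=\frac{\exp(\alpha S_{t-1}(U_j))}{1+\sum_{l=1}^M\exp(\alpha S_{t-1}(U_l))},
\]
and select nothing with the remaining probability.
\item If at least $n$ records are selected, the round is \emph{active}. Run $\cB$ on $m$ further examples from each of the first $n$ selected domains to obtain $h_t$, and put $g_t(U)=e_U(h_t)-\tau$. Otherwise put $g_t\equiv\alpha$.
\item Set $S_t=S_{t-1}+g_t$.
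\end{enumerate}
The output $\bar h$ is the average of $h_t$ over the active rounds, or $0$ if there are none.

\section{Theoretical Results}

\subsection{Learning theoretic analysis}\label{sec:learning}

Our main theorem places no condition on $\fA$.

\begin{theorem}[Characterization]\label{thm:main}
For every assumption $\fA$, all $\alpha\in(0,1/2]$ and $\tau\ge\alpha$, and all $\gamma,\delta\in(0,\alpha/4]$,
\[
\frac{\alpha^2}{16}\cdot\frac{d(\tau+\alpha)-1}{\gamma}
\;\le\;k^*(\tau,\gamma,\delta)\;\le\;
\frac{C}{\alpha^2}\cdot\frac{d(\tau-\alpha)}{\gamma}\,\log\frac1{\gamma\delta}.
\]
In particular, let $\tau^\dagger=\inf\{\tau:d(\tau)<\infty\}$. If $\tau>\tau^\dagger$, then $k^*(\tau,\gamma,\delta)$ is finite for all $\gamma,\delta>0$. If $\tau<\tau^\dagger$, it is infinite for all sufficiently small $\gamma,\delta$.
\end{theorem}

Both bounds concern the given assumption, with no domains added, and the two error levels at which $d$ is evaluated can be made arbitrarily close. This answers the two questions of the introduction. A common signal of error $\tau_0$ can be learned, to any positive slack, exactly when $d(\tau)$ is finite for every $\tau>\tau_0$. Further domains improve the attainable accuracy according to the growth of $d(\tau)$ as $\tau$ decreases to $\tau^\dagger$.

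To prove the upper bound, we first use minimax duality to obtain a learner with average error $\tau$ from $d(\tau)$ domains. We then apply the following reduction.

\begin{theorem}[From the average domain to nearly every domain]\label{thm:reduction}
Suppose that for every admissible $\mu$, the learner $\cB$ trained on $n\ge1$ domains has expected error at most $\tau$ on a fresh domain from $\mu$. Then for every admissible $\mu$, with probability at least $1-\delta$,
\[
\mu\{D:\err_D(\bar h)>\tau+2\alpha\}\le\gamma .
\]
The algorithm calls $\cB$ at most $T$ times and uses $8nMT\le Cn\log(1/(\gamma\delta))/(\alpha^2\gamma)$ domains.
\end{theorem}

Thus any error level that can be guaranteed on average can be guaranteed, up to any slack, for nearly every population. Only $nT$ of the domains supply training data to $\cB$, a number logarithmic in $1/\gamma$. Each of the others supplies just $s$ examples for evaluation.

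In realizable PAC learning, the analogous factor $\log(1/\gamma)$ can be removed by voting~\cite{hanneke}. Here it cannot be removed by any method.

\begin{theorem}[The logarithm is necessary]\label{thm:log}
For every integer $n_0\ge40$ and every $\alpha\in(0,1/160]$, there are an assumption on a countable space and a level $\tau<1/4$ such that $d(\tau)\le n_0$ and
\[
k^*(\tau+\alpha,\gamma,1/2)\ge c\,\frac{n_0\log(1/\gamma)}{\alpha^2\gamma}
\qquad\text{for all }\gamma\in(0,1/400].
\]
The assumption is an instance of the model of~\cite{dhs}, with a common predictor of error zero.
\end{theorem}

For $\delta\ge\gamma$, the upper bound of Theorem~\ref{thm:main} is therefore optimal up to an absolute constant. In the construction, every domain carries a weak hint about the labels of every other domain. Rare domains are served well only if the hints are followed. Occasionally the hints about a common domain look, by chance, like those about a rare one, and following them does harm. Separating the two cases with error below $\gamma$ takes on the order of $\log(1/\gamma)/\alpha^2$ rare domains.

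\begin{remark}[Other losses and test-time data]
The proofs of Theorems~\ref{thm:main} and~\ref{thm:reduction} apply to any $[0,1]$-valued loss on finitely many labels and actions, with a predictor assigning a distribution over actions to each $x$. This includes rescaled cross-entropy on a finite grid of probabilities in $(0,1)$. The theorems also cover predictors that see a fixed number of examples from the test domain, as in~\cite{blanchard}, since these examples can be made part of $x$.
\end{remark}

\subsection{Generalization to unseen domains with a common predictor}\label{sec:unseen}

Fix $\tau_1\le\tau_2$. Following~\cite{dhs}, a class $\cH$ \emph{shatters} a set of domains at $(\tau_1,\tau_2)$ if, for every subset, some $h\in\cH$ has error below $\tau_1$ on that subset and above $\tau_2$ on the remaining domains of the set. When at most $g$ domains can be shattered, they bound the fraction of domains on which min--max empirical risk minimization fails by $O((g\log^2k+\log(1/\delta))/k)$. We show that in this case no logarithm is needed.

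\begin{theorem}\label{thm:shatter}
Let $\cH$ be a class of $\{\pm1\}$-valued predictors with finite VC dimension. Let $\tau_0<\tau_1\le\tau_2$ and $g\ge1$. Suppose that every family in $\fA$ has a $\tau_0$-universal predictor in $\cH$ and contains no $g+1$ domains shattered at $(\tau_1,\tau_2)$. Then for all $\alpha,\gamma,\delta\in(0,1/2]$,
\[
k^*(\tau_2+\alpha,\gamma,\delta)\le\frac{C}{\alpha\gamma}\left(\frac{g\log^2(2/\alpha)}{\alpha}+\log\frac1\delta\right).
\]
The output is an average of members of $\cH$.
\end{theorem}

The VC dimension affects only the number of examples per domain. For fixed $\alpha$ with $\tau_2+\alpha<1/2$, the order $(g+\log(1/\delta))/\gamma$ is optimal. Indeed, when domains are point masses the problem is realizable PAC learning, and the lower bound of~\cite{ehkv} applies. Compared with~\cite{dhs}, the cost is the slack $\alpha$ and the use of an average.

\subsection{Characterization of the representations that generalize}\label{sec:invariant}

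First fix an encoder, and regard its output $z$ as the covariate. Let $\cM$ be the set of possible distributions of $z$. The adversarial loss of~\cite{rvr}, with an unrestricted discriminator and the worst choice of $n$ domains, is
\[
L_n(\cM)=\sup_{P_1,\dots,P_n\in\cM}\ \sup_{B_1,\dots,B_n\text{ disjoint}}\ \sum_{i=1}^nP_i(B_i)
=\sup_{P_1,\dots,P_n\in\cM}\int\max_ip_i\,d\nu ,
\]
where $p_i$ is the density of $P_i$. The ratio $L_n/n$ is the accuracy of the best discriminator. For finite $\cM$, the quantity $\sup_nL_n$ is the limit found in \cite[Theorem~3.1]{rvr} when the discriminator's base class contains the identity. Put
\[
N(a)=\sup\{n:L_n(\cM)\ge an\},
\]
with $\sup\emptyset=0$. This is the largest number of domains that can be told apart with accuracy $a$.

For a class $\cF$ of classifiers, consider the assumption that all marginals lie in $\cM$ and that $\cF$ contains a $\tau_0$-universal predictor. Denote its domain complexity by $k^*_\cF$. The conditional law of the label may vary across domains.

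\begin{theorem}[The adversarial loss determines the domain complexity]\label{thm:censor}
Let $0<\alpha\le\tau_0\le1/2-2\alpha$ and $\gamma,\delta\in(0,\alpha/4]$. Then
\[
\frac{\alpha^2}{16\gamma}\left(\frac{\alpha^2}{4}N(8\alpha)-1\right)
\le\sup_{\cF}k^*_\cF(\tau_0+\alpha,\gamma,\delta)
\le C_\alpha\,\frac{N(\alpha^2/9)+\log(1/\delta)}{\gamma},
\]
where $\cF$ ranges over all classes of finite VC dimension. Consequently, for each $\tau_0\in(0,1/2)$, the supremum is finite for all $\alpha,\gamma,\delta>0$ if and only if $L_n(\cM)/n\to0$.
\end{theorem}

Exact invariance corresponds to $L_n=1$, which is far more than the theorem requires. The next result allows the encoder to be unknown.

\begin{corollary}\label{cor:encoder}
Let $\Phi$ be a finite class of encoders and let $\cF$ have finite VC dimension. Suppose that for every $\sD\in\fA$ there are $\phi\in\Phi$ and $f\in\cF$ such that $f\circ\phi$ is $\tau_0$-universal for $\sD$, and the laws of $\phi(x)$ under the domains of $\sD$ satisfy $\sup_nL_n\le L$. Then for $\alpha,\gamma,\delta\in(0,1/2]$,
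\[
k^*(\tau_0+\alpha,\gamma,\delta)\le C_\alpha\,\frac{L+\log|\Phi|+\log(1/\delta)}{\gamma}.
\]
\end{corollary}

The excess error is additive, and no domain needs to have positive probability or to be close to one that does. The examples below show that both $L$ and $\log|\Phi|$ are necessary. Censoring therefore removes the cost of the classifier class, while the cost of the encoder class can remain in full.

\section{Examples}

\paragraph{Distinguishable domains.}
Let $L$ be an integer, let $\Phi$ contain only the identity on $\{1,\dots,L\}$, and let $\cF$ contain all classifiers. Then $L_n\le L$ for all $n$. The $L$ point masses, with independent uniform labels and in random order, show by \eqref{eq:geometric} that $d(1/2)\ge L$ when $\tau_0=0$. By Theorem~\ref{thm:main}, error $1/4$ requires $c(L-1)/\gamma$ domains for $\gamma,\delta\le1/16$.

\paragraph{Perfect invariance.}
Let $\cX=\{1,\dots,n\}\times\{\pm1\}$, and let $\phi_\sigma(i,u)=\sigma_iu$ for $\sigma\in\{\pm1\}^n$. Given $\sigma$, domain $i$ is uniform on $(i,\pm1)$ and is labeled by $\phi_\sigma$. This encoder is exactly invariant and makes no errors. A uniform $\sigma$ and a random order give $d(1/2)\ge n=\log_2|\Phi|$. Hence $c(\log_2|\Phi|-1)/\gamma$ domains are needed for the same guarantee, even though $L=1$.

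\paragraph{Diverse domains.}
Let $\cX=\{\pm1\}^p$ with $p\ge3$. In the domain indexed by $\theta\in[-1,1]^p$, the label is uniform, the coordinates are independent given $y$, and $\E[x_j\mid y]=\theta_jy$. Permit a family if one coordinate has $\theta_j=1/2$ throughout, and any two distinct members differ by at least $p^{-2}$ in every other coordinate.

Large samples from two distinct domains identify the invariant coordinate. If all training domains coincide, use their most predictive coordinate instead. In an admissible tuple of length $n\ge3$, this learner has expected error at most $1/4+o(1)$ as $m\to\infty$, for all but at most one choice of held-out entry. Thus $d(1/4+\alpha)\le1/\alpha$ for $\alpha\le1/2$, and the domain complexity is bounded independently of $p$.

In contrast, the coordinate classifiers shatter $\lfloor\log_2(p-1)\rfloor$ domains of a single family at $(1/4,3/4)$. To see this, give domain $i$ the values $\pm(1-ip^{-2})$ on the other coordinates, with every sign pattern occurring. The ambiguity dimension registers the benefit of diversity here, and the shattering dimension does not.

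\section{Discussion}

Theorem~\ref{thm:main} reduces domain generalization under any structural assumption to a question about finite tuples of domains. Theorem~\ref{thm:censor} answers that question for censored representations in terms of the discriminator.

The results have limitations. For a given assumption, the two sides of Theorem~\ref{thm:main} differ by a polynomial in $1/\alpha$ and by a shift of the error level, in addition to the logarithm. The dimension is defined through a Bayes risk and may be hard to compute. The general base learner is nonconstructive, although the reduction is efficient. As in~\cite{dhs}, the number of examples per domain is finite but is not optimized.

Our predictors are also randomized. If $\cX$ is countable and no domain gives a point mass greater than $\varepsilon$, one can fix the random predictions once and for all. By Hoeffding's inequality, this raises the error on any given domain by more than $\alpha$ with probability at most $e^{-2\alpha^2/\varepsilon}$. We do not characterize deterministic prediction in the presence of large atoms.

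\appendix
\section{Supplementary: Proofs}

\subsection{Proof of Theorem~\ref{thm:reduction}}

We may assume $\tau+\alpha<1$, since otherwise the claim is trivial. Put $\Lambda=\log(M+1)$. Let $\E'$ denote expectation over one fresh group $(U_1,\dots,U_M)$, with the run of the algorithm held fixed. Define
\[
\Psi_t=\E'\log\Big(1+\sum_je^{\alpha S_t(U_j)}\Big),\qquad G_t=\E'\sum_jw_j\,g_t(U_j),
\]
where the weights $w_j$ are computed from $S_{t-1}$. The interval $[-\tau,1-\tau]$ contains $0$ and all values of $g_t$, so it contains $G_t$. Apply Hoeffding's lemma to the selection within a group, giving the empty selection the value $0$. This yields
\begin{equation}\label{eq:step}
\Psi_0=\Lambda,\qquad \Psi_t-\Psi_{t-1}\le\alpha G_t+\alpha^2/8 .
\end{equation}

\emph{One round.} Condition on the rounds before $t$. Let $p=\E'\sum_jw_j>0$ be the probability that a group yields a selection. Let $q$ be the law of the selected domain, given that there is one. Since $q\ll\mu$, the distribution $q$ is admissible.

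The number of groups needed for $n$ selections has mean $n/p$. By Markov's inequality, the round is inactive with probability at most $1/(8p)$. In that case $G_t=p\alpha$. The inactive case therefore contributes at most $\alpha/8$ to the conditional mean of $G_t$.

Given that the round is active, the domains passed to $\cB$ are independent with law $q$, and their $m$ examples are fresh. Hence $\E_{D\sim q}\err_D(h_t)$ has conditional mean at most $\tau$. Writing $D_j$ for the domain of $U_j$, we have
\[
G_t\le p\big(\E_{D\sim q}\err_D(h_t)-\tau\big)+\E'\max\Big\{0,\ \max_j\big(e_{U_j}(h_t)-\err_{D_j}(h_t)\big)\Big\}.
\]
The last term is the expected maximum of $M+1$ centered sub-Gaussian variables with variance proxy $1/(4s)$. It is at most $\sqrt{\Lambda/(2s)}\le\alpha/8$. Altogether, $\E[G_t\mid\text{earlier rounds}]\le\alpha/4$.

\emph{All rounds.} By the Azuma--Hoeffding inequality, with probability at least $1-\delta$,
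\[
\sum_{t=1}^TG_t\le\frac{\alpha T}4+\sqrt{\frac{T\log(1/\delta)}2}\le\frac{3\alpha T}8 .
\]
On this event, \eqref{eq:step} and $\Lambda\le\alpha^2T/32$ give $\Psi_T\le\frac{17}{32}\alpha^2T$.

Let $\theta$ be the probability that a fresh record has $S_T(U)\ge\alpha T$. The definition of $\Psi_T$ gives $\Psi_T\ge\alpha^2T(1-(1-\theta)^M)$. Thus $(1-\theta)^M\ge15/32>1/e$, and so $\theta<1/M\le\gamma/2$. In particular some round was active, since otherwise $S_T\equiv\alpha T$.

If $e_U(\bar h)\ge\tau+\alpha$, then $S_T(U)\ge\alpha T$. If $\err_D(\bar h)>\tau+2\alpha$, a record from $D$ has $e_U(\bar h)\ge\tau+\alpha$ with probability at least $1-e^{-2s\alpha^2}\ge1/2$. Such domains therefore have $\mu$-probability at most $2\theta\le\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:minimax}
If $d=d(\tau)$ is finite, some learner using $d$ domains and finitely many examples has expected error at most $\tau$ on a fresh domain, for every admissible $\mu$.
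\end{lemma}

\begin{proof}
The integer $d+1$ is not $\tau$-ambiguous. So there is an $m$ such that, for every exchangeable, finitely supported law on admissible $(d+1)$-tuples, some learner has expected error below $\tau$.

Averaging over its internal randomness identifies a learner with a $[-1,1]$-valued function $b$ of the $md$ training examples and the test point. These functions form the unit ball of $L^\infty$ for a $\sigma$-finite product measure. The ball is convex and weak-$*$ compact. For an admissible tuple $\mathbf D$, let $R(b,\mathbf D)$ be the expected error when the tuple is put in random order and its last entry is held out. Because the domains have densities, $R(\cdot,\mathbf D)$ is affine and weak-$*$ continuous.

Fix finitely many admissible tuples. For any law $\pi$ on them, its symmetrization is exchangeable and finitely supported, so $\min_b\E_\pi R(b,\mathbf D)\le\tau$. Sion's minimax theorem gives a single $b$ with $R(b,\mathbf D)\le\tau$ for all these tuples. The closed sets $\{b:R(b,\mathbf D)\le\tau\}$ therefore have the finite intersection property, and some $b$ lies in all of them. Independent draws from an admissible $\mu$ form an exchangeable admissible tuple. Hence the expected error of $b$ is $\E R(b,\mathbf D)\le\tau$.
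\end{proof}

\emph{Upper bound.} Assume $d(\tau-\alpha)<\infty$. Apply Lemma~\ref{lem:minimax} at level $\tau-\alpha$, and then Theorem~\ref{thm:reduction} with parameter $\alpha/2$. If $d(\tau-\alpha)=0$, the lemma applied to point masses $\mu$ already gives one predictor that is accurate on every permitted domain.

\emph{Lower bound.} Let $n\ge2$ be $(\tau+\alpha)$-ambiguous, and put $\rho=4\gamma/\alpha\le1$. Suppose that a learner succeeds with $m$ examples from each of $k$ domains, where
\[
k\le\frac{\alpha(n-1)}{4\rho}=\frac{\alpha^2(n-1)}{16\gamma}.
\]
Take the random tuple given by Definition~\ref{def:dim} for $\max\{km,1\}$ examples per domain. Let $\mu$ put mass $1-\rho$ on $D_1$ and mass $\rho/(n-1)$ on each of $D_2,\dots,D_n$. Every realization of $\mu$ is admissible. Generate the training domains by drawing their indices, independently of the tuple.

An index $i\ge2$ is drawn with probability at most $k\rho/(n-1)\le\alpha/4$. Given any index sequence that omits $i$, the learner uses at most $km$ examples from each of the other entries. By exchangeability, its conditional expected error on $D_i$ is at least $\tau+\alpha$. Since $\tau+\alpha\le1$,
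\[
\E\,\frac1{n-1}\sum_{i\ge2}\err_{D_i}(h)\ge(1-\alpha/4)(\tau+\alpha)\ge\tau+3\alpha/4 .
\]
When the learner succeeds, however, at most a $\gamma/\rho=\alpha/4$ fraction of these indices have error above $\tau$. The same expectation is then at most $\tau+\alpha/4+\delta\le\tau+\alpha/2$, a contradiction. Taking the supremum over $n$ proves the lower bound.

The claims about $\tau^\dagger$ follow by choosing $\alpha<|\tau-\tau^\dagger|$ sufficiently small and using the monotonicity of $k^*$. \qed

\subsection{Proof of Theorem~\ref{thm:log}}

Set
\[
b=\lfloor n_0/40\rfloor,\qquad J=\lfloor1/(80\alpha)\rfloor\ge2,\qquad \beta=\frac1{2J},\qquad \tau=\frac{1-0.7\beta}4 .
\]
Then $\beta\le1/4$ and $40\alpha\le\beta\le80\alpha$. In particular $\tau+\alpha\le(1-0.6\beta)/4$.

\paragraph{The assumption.}
A \emph{site} is an element of $\{1,\dots,b\}\times\mathbb N$, and its first coordinate is its \emph{block}. A \emph{tag} is a tuple $t=(w,y,\kappa,a)$. Here $w$ is a site, $y$ is a sign, $\kappa\in\{1,1-\beta\}$, and the \emph{hint} $a$ is a finitely supported function from sites to $[-1,1]\cap\mathbb Q$. Let $\cX$ be the disjoint union of the sites and the tags, a countable set.

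The domain $D_t$ puts mass $\kappa/2$ on the example $(w,y)$ and the remaining mass on $(t,+1)$. Call it \emph{rare} if $\kappa=1$ and \emph{common} otherwise. Define
\[
\mathrm{adv}_t(h)=1-\kappa+\kappa\,y\,h(w).
\]
Then $\err_{D_t}(h)\ge(1-\mathrm{adv}_t(h))/4$, with equality when $h(t)=1$.

A family of such domains belongs to $\fA$ if distinct members have distinct sites, and any two members in the same block, possibly equal, satisfy
\begin{equation}\label{eq:pair}
\kappa\,y\,a'(w)+\kappa'y'\,a(w')=2\beta\cdot\mathbf 1\{\text{both are rare}\}.
\end{equation}
For each family, take a classifier that labels the family's sites correctly, equals $+1$ on the family's tags, and equals $-1$ on all other tags. It has zero error on $D_t$ exactly when $D_t$ is in the family. So $\fA$ is the common-predictor assumption for the class of these classifiers, with $\tau_0=0$.

\paragraph{The dimension is at most $n_0$.}
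Fix an admissible tuple of length $n\ge40b$. With probability at least $1-n2^{-m}$, the examples reveal the tags of all training domains. Predict $+1$ on every tag. At a site $w$, predict the average of $a(w)$ over the training domains in the block of $w$, or $0$ if there are none.

Suppose that a block contains $\ell\ge2$ entries of the tuple, of which $r$ are rare. Hold out each of them in turn. By \eqref{eq:pair}, the sum of their advantages is
\[
\beta(\ell-r)+\beta\,\frac{r(r-1)}{\ell-1}\ \ge\ \beta\Big(\ell-r+\frac{r^2}\ell-1\Big)\ \ge\ \beta\Big(\frac{3\ell}4-1\Big).
\]
The final bound also holds for $\ell\le1$, when the sum is nonnegative. The average advantage is thus at least $\beta(3/4-b/n)\ge0.725\beta$. For $m$ large, depending only on $n$ and $\beta$, the expected error on a random held-out entry is below $\tau$. Hence $d(\tau)<40b\le n_0$.

\paragraph{Three close distributions.}
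Put $Q=\sum_{|j|<J}(J-|j|)^2=(2J^3+J)/3$. Let $\xi$ be a random integer with $\bP(\xi=j)=(J-|j|)^2/Q$ for $|j|<J$. Let $f_\pm$ be the law of $\pm\beta+2\beta\xi$, and let $f_0=(f_++f_-)/2$. All three are supported on the odd multiples of $\beta$ in $[-1,1]$. The law $f_+$ is symmetric about $\beta$, the law $f_0$ is symmetric about $0$, and $f_-$ is the reflection of $f_+$. Since $f_+$ is also a shift of $f_-$ by one lattice step,
\begin{equation}\label{eq:chi}
\chi:=\sum\frac{f_\pm^2}{f_0}-1=\sum\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\sum\big(\sqrt{f_+}-\sqrt{f_-}\big)^2=\frac{2J}Q\le12\beta^2 .
\end{equation}

\paragraph{A random family.}
Put $\rho=4\gamma\le1/100$, and take $N$ sites in each block. Independently, make each site $w$ rare with probability $\rho$, which determines $\kappa_w$, and give it a uniform sign $y_w$. Then, independently for each pair of distinct sites $u,w$ in one block, draw numbers as follows.
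\begin{itemize}
\item If both are rare, draw $A_{uw}\sim f_+$ and set $A_{wu}=2\beta-A_{uw}$.
\item Otherwise, draw $A_{uw}\sim f_0$ and set $A_{wu}=-A_{uw}$.
\end{itemize}
By the symmetries above, the order of $u$ and $w$ does not affect the law. Set $A_{ww}=\beta$ for rare $w$ and $A_{ww}=0$ for common $w$. Give site $u$ the hint $a_u(w)=\kappa_uy_wA_{uw}$ on the chosen sites of its block, and $0$ elsewhere. The left side of \eqref{eq:pair} equals $\kappa_u\kappa_w(A_{uw}+A_{wu})$, so the resulting family belongs to $\fA$. Let $\mu$ be uniform on its $bN$ domains.

\paragraph{What the learner can infer.}
Consider any learner, with any $m$, that uses
\begin{equation}\label{eq:ksmall}
k\le\frac{b\log(1/\rho)}{24\rho\beta^2}
\end{equation}
domains. We may give it the tags of these domains, since it can then simulate its examples. Let $I$ be the set of sites drawn. Let $\mathcal G$ consist of the sequence of draws, the learner's coins, and all types, signs and numbers $A_{uw}$ within $I$.

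For $w\notin I$, let $c_w$ be the vector of the numbers $y_wA_{uw}$, where $u$ ranges over the members of $I$ in the block of $w$. The output $h$ is a function of $\mathcal G$ and these vectors. Given $\mathcal G$, the triples $(\kappa_w,y_w,c_w)$ are independent over $w\notin I$.

The entries of $c_w$ that come from common $u$ are independent with law $f_0$, whatever the type and sign of $w$, so they do not affect the posterior. Suppose that the block contains $r$ rare members of $I$. Their entries have law $P_0=f_0^{\otimes r}$ if $w$ is common, whatever its sign. If $w$ is rare, their law averaged over the sign is $P_1=(f_+^{\otimes r}+f_-^{\otimes r})/2$.

Call $w$ \emph{bad} if the advantage of $h$ on its domain is below $0.6\beta$. The error on that domain then exceeds $\tau+\alpha$. If $|h(w)|<0.6\beta$, then $w$ is bad whenever it is rare. If $|h(w)|\ge0.6\beta$, then $w$ is bad whenever it is common and $y_wh(w)<0$, because $\beta-0.6\beta(1-\beta)<0.6\beta$. Therefore, given $\mathcal G$ and all the vectors, the sites $w\notin I$ are bad independently, with probabilities at least
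\[
\pi_w=\min\big\{\bP(w\text{ rare}\mid\mathcal G,c_w),\ \tfrac12\bP(w\text{ common}\mid\mathcal G,c_w)\big\}.
\]
We have $\min\{x,z\}\ge x-x^2/(4z)$ for $x\ge0$ and $z>0$. Convexity and \eqref{eq:chi} give $\sum P_1^2/P_0\le(1+\chi)^r$. It follows that
\begin{equation}\label{eq:bayes}
\E[\pi_w\mid\mathcal G]=\sum\min\Big\{\rho P_1,\frac{1-\rho}2P_0\Big\}\ge\rho\big(1-\rho(1+\chi)^r\big).
\end{equation}

\paragraph{Conclusion.}
The number of distinct sites drawn from a block is at most the number of draws from it, which is $\mathrm{Bin}(k,1/b)$. The types are independent of the draws. By \eqref{eq:chi} and \eqref{eq:ksmall},
\[
\E(1+\chi)^r\le(1+\rho\chi/b)^k\le\rho^{-1/2}.
\]
By Markov's inequality, with probability at least $1-2\sqrt\rho\ge0.8$, the average of $\rho(1+\chi)^r$ over the blocks is at most $1/2$. On this event, \eqref{eq:bayes} gives $\sum_{w\notin I}\E[\pi_w\mid\mathcal G]\ge2\gamma bN-k$.

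Apply Chebyshev's inequality first to the conditionally independent variables $\pi_w$, and then to the conditionally independent indicators of bad sites. As $N\to\infty$, more than $\gamma bN$ sites are bad with conditional probability tending to one, uniformly on the event above. For large $N$ the learner thus fails with probability at least $3/4$. It must then do so for some realization of $\mu$. Hence $k^*(\tau+\alpha,\gamma,1/2)$ exceeds the right side of \eqref{eq:ksmall}, which is at least $c\,n_0\log(1/\gamma)/(\alpha^2\gamma)$. \qed

\subsection{Proof of Theorem~\ref{thm:shatter}}

Call $h$ \emph{low} on $D$ if $\err_D(h)<\tau_1$, and \emph{high} if $\err_D(h)>\tau_2$. The next lemma follows the argument of~\cite{ahhm}, keeping track of the ratio $r/g$.

\begin{lemma}\label{lem:disamb}
Let $(D_i)_{i\in R}$ lie in one family of $\fA$, with $r=|R|\ge g$. There is a collection $\mathcal C$ of subsets of $R$, with $\log|\mathcal C|\le Cg\log^2(er/g)$, that has the following property. For every $h\in\cH$, some member of $\mathcal C$ contains all indices where $h$ is high and none where $h$ is low.
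\end{lemma}

\begin{proof}
For $\cH'\subseteq\cH$, let $\mathrm{sh}(\cH')$ count the subsets of $R$ that it shatters. The empty set counts if $\cH'$ is nonempty. Then $\mathrm{sh}(\cH)\le(er/g)^g$. If $\cH'_0$ and $\cH'_1$ are the subclasses that are low and high at an index $i$, then
\[
\mathrm{sh}(\cH')\ge\mathrm{sh}(\cH'_0)+\mathrm{sh}(\cH'_1).
\]
Indeed, a set shattered by either subclass omits $i$, and if both subclasses shatter it then $\cH'$ also shatters its union with $\{i\}$.

Given $h$, scan $R$ in a fixed order, starting from $\cH'=\cH$. At each index, guess the side whose subclass has the larger count, breaking ties in a fixed way. If $h$ is on the opposite side, correct the guess and replace $\cH'$ by the subclass on that side. Otherwise leave $\cH'$ unchanged.

Each correction at least halves $\mathrm{sh}(\cH')$, and $h$ remains in $\cH'$. So there are at most $u=\lfloor g\log_2(er/g)\rfloor$ corrections. Their positions determine the set of indices finally marked high. Since $u\ge g$, the number of possible sets is at most $\sum_{j\le u}\binom rj\le(er/g)^u$.
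\end{proof}

\paragraph{The learner.}
Let $k$ be even and put $\varepsilon=\alpha/2$. In this proof, a record is a domain together with $m$ examples. Call it \emph{good} if, for every $h\in\cH$, the empirical error differs from the true error by less than $(\tau_1-\tau_0)/2$. Since $\cH$ has finite VC dimension, we can choose $m$ so that a record from any domain is good with probability at least $1-\delta/(2k)$.

For a multiset $I$ of records, let $h_I\in\cH$ minimize the largest empirical error over $I$. Ties are broken by a fixed rule that ignores order, and $h_\emptyset$ is an arbitrary fixed member of $\cH$. If the records are good and come from one family, comparison with the universal predictor shows that $h_I$ is low on each of their domains.

For a list $W$ of records, let $I$ be a uniformly random subset of its entries, and put $b_W=\E_Ih_I$. Say that $W$ \emph{misses} $D$ if $\bP_I(h_I\text{ is high on }D)>\varepsilon$. If $W$ does not miss $D$, then $\err_D(b_W)\le\tau_2+\varepsilon$. Let $W_t$ be the list of the first $t$ training records. The learner outputs
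\[
\hat h=\frac2k\sum_{k/2<t\le k}b_{W_{t-1}} .
\]

\paragraph{A leave-one-out bound.}
Take any list of good records from one family. Let $R$ be the set of indices $i$ such that the list without entry $i$ misses $D_i$. We claim that
\begin{equation}\label{eq:loo}
|R|\le K:=Cg\log^2(2/\varepsilon)/\varepsilon .
\end{equation}
Assume $r=|R|\ge g$. Draw a uniformly random subset $I$ of the whole list, and let $Z$ count the indices in $R$ where $h_I$ is high. Conditioning on $i\notin I$ for each $i\in R$ shows that $\E Z\ge\varepsilon r/2$.

The member of $\mathcal C$ that Lemma~\ref{lem:disamb} assigns to $h_I$ has at least $Z$ elements and is disjoint from $I$. A fixed set of size at least $z$ is disjoint from $I$ with probability at most $2^{-z}$. Hence $\bP(Z\ge z)\le|\mathcal C|2^{-z}$, and $\E Z\le\log_2|\mathcal C|+2$. We conclude that $\varepsilon r/g\le C\log^2(er/g)$, which implies \eqref{eq:loo}.

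\paragraph{High probability.}
Condition on all $k$ records being good, an event of probability at least $1-\delta/2$. The records remain independent and identically distributed. The law $\mu'$ of their domains is admissible and satisfies $\mu\le2\mu'$. For $k/2<t\le k$, put
\[
\xi_t=\mathbf 1\{W_{t-1}\text{ misses }D_t\},\qquad r_t=\mu'\{D:W_{t-1}\text{ misses }D\}.
\]
Condition on the unordered first $t$ records and on all later records. This determines $\xi_{t+1},\dots,\xi_k$. By exchangeability and \eqref{eq:loo}, the conditional probability that $\xi_t=1$ is at most $K/t$. Iterating gives
\[
\E\exp\Big(\sum_t\xi_t\Big)\le\prod_t\Big(1+\frac{(e-1)K}t\Big)\le e^{2K}.
\]
In the forward direction, $\E[e^{-\xi_t}\mid W_{t-1}]\le e^{-r_t/2}$, so $\E\exp(\sum_t(r_t/2-\xi_t))\le1$. The Cauchy--Schwarz inequality now gives $\E\exp(\sum_tr_t/4)\le e^K$. With conditional probability at least $1-\delta/2$, therefore, $\sum_tr_t\le4(K+\log(2/\delta))$.

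If $\err_D(\hat h)>\tau_2+2\varepsilon$, then more than an $\varepsilon$ fraction of the lists $W_{t-1}$ miss $D$. Markov's inequality and $\mu\le2\mu'$ give
\[
\mu\{D:\err_D(\hat h)>\tau_2+\alpha\}\le\frac{16\,(K+\log(2/\delta))}{\varepsilon k}.
\]
This is at most $\gamma$ for $k$ of the stated size. \qed

\subsection{Proofs of Theorem~\ref{thm:censor} and Corollary~\ref{cor:encoder}}

\begin{lemma}\label{lem:leak}
If some class shatters $n$ domains with marginals in $\cM$ at $(\tau_1,\tau_1+\lambda)$, then $L_n(\cM)\ge\lambda^2n$.
\end{lemma}

\begin{proof}
Let $v_i=v_{D_i}$, and let $p_i\ge|v_i|$ be the marginal densities. Put $c_0=1-2\tau_1-\lambda$. For each $\sigma\in\{\pm1\}^n$, shattering gives a classifier $f_\sigma$ with $\sigma_i(\int f_\sigma v_i-c_0)>\lambda$ for all $i$. Sum over $i$ and average over uniform $\sigma$, which cancels $c_0$. Two applications of the Cauchy--Schwarz inequality give
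\[
\lambda n\le\int\E_\sigma\Big|\sum_i\sigma_iv_i\Big|\le\int\Big(\sum_ip_i^2\Big)^{1/2}\le\int\Big(\max_ip_i\cdot\sum_ip_i\Big)^{1/2}\le\sqrt{n\,L_n(\cM)} .\qedhere
\]
\end{proof}

\paragraph{Upper bound in Theorem~\ref{thm:censor}.}
Apply Theorem~\ref{thm:shatter} with $\tau_1=\tau_0+\alpha/3$, $\tau_2=\tau_0+2\alpha/3$ and slack $\alpha/3$. By Lemma~\ref{lem:leak}, we may take $g=N(\alpha^2/9)$ whenever this number is finite.

\paragraph{Lower bound in Theorem~\ref{thm:censor}.}
Suppose $L_n(\cM)\ge8\alpha n$. Choose $P_i\in\cM$ and disjoint sets $B_i$ such that the numbers $a_i=P_i(B_i)$ sum to at least $7\alpha n$. At least $\alpha n$ indices have $a_i\ge6\alpha$.

We thin these indices, in the manner of Rosenthal's disjointification lemma. Retain each one independently with probability $\alpha/2$. Given that $i$ is retained, the $P_i$-mass of the other retained sets has mean at most $\alpha/2$, so it is at most $\alpha$ with probability at least $1/2$. Hence there is an index set $R$ with $|R|\ge\alpha^2n/4$ such that
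\[
a_i\ge6\alpha\quad\text{and}\quad\sum_{j\in R\setminus\{i\}}P_i(B_j)\le\alpha\qquad\text{for all }i\in R .
\]

Put $t=1-2\tau_0+2\alpha\in[6\alpha,1]$ and $u_i=\min\{a_i,t\}\ge6\alpha$. For a sign $\sigma_i$, let $D_{i,\sigma_i}$ have marginal $P_i$ and
\[
\E[y\mid z]=\begin{cases}\sigma_iu_i/a_i,&z\in B_i,\\ (t-u_i)/(1-a_i),&z\notin B_i,\end{cases}
\]
with $0/0=0$. Both values lie in $[-1,1]$. Let $f_\sigma$ equal $\sigma_j$ on $B_j$ for $j\in R$, and $+1$ elsewhere. Let $\cF$ be the finite class of these classifiers. The correlation of $f_\sigma$ with the label on $D_{i,\sigma_i}$ is at least $t-2\alpha=1-2\tau_0$. So the tuple $(D_{i,\sigma_i})_{i\in R}$ is admissible for every $\sigma$.

Draw $\sigma$ uniformly and put the tuple in random order. Even if a learner is told the held-out index $i$ and all the other signs, $\sigma_i$ remains uniform. Its expected correlation is then at most $t-u_i\le1-2\tau_0-4\alpha$, so its expected error is at least $\tau_0+2\alpha$. Thus $d(\tau_0+2\alpha)\ge\alpha^2n/4$ for this class $\cF$. Apply the lower bound of Theorem~\ref{thm:main} at $\tau=\tau_0+\alpha$, and take the supremum over $n$.

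The last assertion of the theorem follows because $N(a)$ is finite for all $a>0$ exactly when $L_n/n\to0$. \qed

\paragraph{Proof of Corollary~\ref{cor:encoder}.}
For every $\phi\in\Phi$, run the learner of Theorem~\ref{thm:shatter} on the same training domains. Use $\cH=\cF\circ\phi$, levels $\tau_1=\tau_0+\alpha/4$ and $\tau_2=\tau_0+\alpha/2$, slack $\alpha/4$, $g=\lceil16L/\alpha^2\rceil$, and parameters $\gamma/4$ and $\delta/2$. By Lemma~\ref{lem:leak} applied to the encoded domains, the hypotheses of that theorem hold for the true family and the encoder promised for it. With probability at least $1-\delta/2$, the corresponding candidate has error above $\tau_0+3\alpha/4$ on at most a $\gamma/4$ fraction of domains.

Draw $k'=\lceil C\log(|\Phi|/\delta)/\gamma\rceil$ further domains. Take enough examples that, with probability at least $1-\delta/4$, the error of every candidate on each of them is estimated to within $\alpha/8$. Output the candidate with the fewest estimates above $\tau_0+7\alpha/8$.

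By Chernoff bounds and a union bound, two statements hold with probability at least $1-\delta/4$. First, the candidate above has true error exceeding $\tau_0+3\alpha/4$ on fewer than $\gamma k'/2$ of the new domains. Second, every candidate $h$ with $\mu\{D:\err_D(h)>\tau_0+\alpha\}>\gamma$ has true error exceeding $\tau_0+\alpha$ on more than $\gamma k'/2$ of them. On these events, no candidate of the second kind is selected. \qed

\end{document}
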